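# Mean-Square Convergence of Randomly Sampled Linear Distributed Optimization Algorithms Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed optimization algorithms consist of a linear controller connected to a communication loop and a gradient loop, and much work has sought one procedure that analyzes them all. We show that the existence of an exact procedure depends on how the loops are sampled. We consider strongly convex quadratic objectives with given curvature bounds and symmetric gossip matrices with a given spectral gap, for any number of agents $N$ and any dimension $d$. Under periodic sampling, the worst-case rate is an algebraic number that can be computed exactly. When a coin selects the loop at each step, the worst-case mean-square rate is uncomputable. No procedure can even separate algorithms that converge linearly in mean square on every instance, with a prefactor of order $\sqrt{Nd}$, from algorithms that diverge almost surely on an instance with two agents. With two gossip matrices, whose weights may have either sign, undecidability extends to general smooth strongly convex objectives. Every sound system of convergence certificates therefore misses some convergent algorithm. The proof is a reduction from the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

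## 1. Introduction

Distributed learning algorithms are assembled from a few ingredients: local gradient steps, exchanges with neighbors, auxiliary variables, and a rule that decides when each operation runs. The number of combinations is large, and each usually receives its own convergence proof. Zhang et al. (2022) modeled such algorithms as stochastic multi-rate feedback systems and asked whether one framework can analyze the whole class. They gave sufficient conditions that transfer convergence from a deterministic system to its stochastic version.

### 1.1. Analysis Considerations and Challenges

A generic analysis should meet three requirements.

**Generality.** It should accept any controller in the class. Its conclusion should hold for all networks and objectives with the stated parameters, whatever their size.

**Stochasticity.** It should cover random operations. Skipping communication at random is among the simplest, and is used in FedPD (Zhang et al., 2020) and ProxSkip (Mishchenko et al., 2022).

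**Tightness.** It should eventually certify every algorithm that converges. Otherwise a failed test tells the designer nothing.

The first two requirements are met by many Lyapunov and integral quadratic constraint (IQC) tests. Tightness also looks attainable, at least for quadratic objectives: on each fixed instance, mean-square convergence is an eigenvalue computation (Costa et al., 2005). One could hope that richer certificates, combined with a search for counterexamples, would settle every case.

We therefore ask: can the three requirements be met together?

Earlier undecidability results in control do not answer this question. They concern either the exact boundary of stability or the almost-sure behavior of one fixed system (Blondel & Tsitsiklis, 2000; Tsitsiklis & Blondel, 1997). Appendix A discusses these and other related works.

### 1.2. Contributions of this work

We answer the question for linear controllers with rational coefficients.

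**1) An Exact Analysis for Periodic Sampling.** For quadratic objectives and one symmetric gossip matrix, the worst-case rate is exactly computable. It is attained on an instance of bounded size, and every slower rate holds with a constant independent of $N$ and $d$ (Theorem 1).

**2) No Exact Analysis for Random Sampling.** On the same instances, mean-square convergence is undecidable when a coin selects the loop. This remains true under a promise that excludes borderline cases, and when the averaged deterministic system is known to converge. With two gossip matrices, it holds for non-quadratic objectives as well (Theorem 2).

**3) Limits of Certificates and Experiments.** Under random sampling, every sound verifier misses a convergent algorithm, and the smallest counterexample to convergence has no computable size bound. For quadratic objectives, guarantees with dimension-free constants can always be certified, but some convergent algorithms have none (Corollaries 1 and 2).

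The hard controllers are large and built for the reduction. Our results limit procedures that cover the whole class, and say nothing against the analysis of any particular named method.

## 2. Preliminaries

There are $N$ agents that minimize $\sum_{i=1}^N f_i(x)$ over $x\in\mathbb R^d$. We stack local variables into $\mathbf x\in\mathbb R^{Nd}$ and write $\nabla f(\mathbf x)=[\nabla f_1(x_1);\dots;\nabla f_N(x_N)]$. Let $R=\mathbb 1\mathbb 1^T/N$, and suppress Kronecker factors $I_d$. The stacked minimizer is $\mathbf x^\star$, and $\mathbf g^\star=\nabla f(\mathbf x^\star)$ satisfies $R\mathbf g^\star=0$.

Fix rational numbers $0<\mu<L$ and $0\le\sigma<1$.

**A 1 (Network)** *The gossip matrix $W$ is symmetric, $W\mathbb 1=\mathbb 1$, and $\|W-R\|\le\sigma$. Its entries may have either sign.*

**A 2 (Smooth strongly convex objectives)** *Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.*

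**A 3 (Quadratic objectives)** *$\nabla f(\mathbf x)=H\mathbf x+\nabla f(0)$ with $H=\mathrm{diag}(H_1,\dots,H_N)$.*

Unless stated otherwise, an *instance* is a choice of $N,d,W,f$ satisfying A1–A3.

We use one result from quantum complexity theory, which can be stated in terms of matrices.

**Definition 1 (Games and strategies)** *A game consists of two disjoint finite question sets, a rational distribution $\pi$ on question pairs $(j,j')$, an answer set $[m]$, and a set $\mathrm{Win}(j,j')\subset[m]^2$ for each pair. A measurement is a family $(P_a)_{a\in[m]}$ of positive semidefinite matrices that sum to $I$. It is projective if its members are orthogonal projections. A strategy consists of a unit vector $\psi\in\mathbb C^n\otimes\mathbb C^n$, for some finite $n$, and a measurement $(P^j_a)_a$ for each question. Its value is*

$$\mathbb E_{(j,j')\sim\pi}\sum_{(a,b)\in\mathrm{Win}(j,j')}\langle\psi,(P^j_a\otimes P^{j'}_b)\psi\rangle .$$

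**Fact 1 ($\mathrm{MIP}^*=\mathrm{RE}$; Ji et al., 2020, Section 12)** *There is a computable map from Turing machines $\mathsf M$ to games with the following properties.*

- *If $\mathsf M$ does not halt on the empty input, every strategy has value at most $1/2$.*
- *If $\mathsf M$ halts, some strategy has value $1$, has projective measurements, and satisfies $(P^j_a\otimes I)\psi=(I\otimes P^j_a)\psi$ for every question $j$ and answer $a$.*

The second item is the "projective" and "consistent" part of the value-1 PCC strategy constructed by Ji et al.

## 3. System Description

We first describe the controller and its periodic schedules, and then introduce random sampling.

### 3.1. Deterministic System

Each agent stores $r$ registers in $\mathbb R^d$, so the state is $\mathbf s\in(\mathbb R^{Nd})^r$. Each step samples one of two loops:

$$
\begin{aligned}
\text{global loop } g:\quad&\mathbf s^+=A_g\mathbf s+B_g\,W\mathbf s,\\
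\text{local loop } \ell:\quad&\mathbf s^+=A_\ell\mathbf s+B_\ell\,\nabla f(C_\ell\mathbf s).
\end{aligned}\tag{1}
$$

The rational matrices $A_g,B_g,A_\ell,B_\ell,C_\ell$ act on the register index. The operators $W$ and $\nabla f$ are applied to each register separately. The iterate is $\hat{\mathbf x}=c^T\mathbf s$ for a rational vector $c$.

We call these data a *controller* if they have the following two properties.

**P 1 (Fixed point)** *There are given vectors $e_x,e_g\in\mathbb Q^r$ such that, on every instance, $\mathbf s^\star=e_x\otimes\mathbf x^\star+e_g\otimes\mathbf g^\star$ is fixed by each step and $c^T\mathbf s^\star=\mathbf x^\star$.*

**P 2 (Initialization)** *There is a given rational subspace $J\subset\mathbb R^r$ containing $e_x$ such that each step preserves the space $\mathcal S$ of states whose average over the agents lies in $J\otimes\mathbb R^d$.*

Property P2 expresses the usual requirement that correction variables sum to zero. Under A3, the error $\mathbf s-\mathbf s^\star$ stays in $\mathcal S$ and is multiplied at each step by one of

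$$F_g=A_g\otimes I+B_g\otimes W,\qquad F_\ell=A_\ell\otimes I+B_\ell C_\ell\otimes H .$$

A *periodic schedule* repeats a fixed word of length $T$ in the letters $\ell$ and $g$. The words $\ell g$, $\ell^Qg$ and $\ell g^K$ have the sampling ratios of Cases I, II and III of Zhang et al. (2022).

As an example, take registers $(\mathbf x,\mathbf z,\mathbf h,\mathbf y)$ and the steps

$$\ell:\ \mathbf y^+=\nabla f(\mathbf z);\qquad g:\ \mathbf x^+=W\mathbf x-\gamma(\mathbf h+\mathbf y),\quad \mathbf h^+=W(\mathbf h+\mathbf y)-\mathbf y,\quad \mathbf z^+=\mathbf x .$$

With the word $\ell g$, this is gradient tracking with tracker $\mathbf h+\nabla f(\mathbf z)$. Its fixed point is $(\mathbf x^\star,\mathbf x^\star,-\mathbf g^\star,\mathbf g^\star)$, and P2 says $R\mathbf h=0$.

### 3.2. System Stochasticity

Under *random sampling*, the loops used at different steps are independent and identically distributed, with fixed positive rational probabilities $p_\ell,p_g$. All agents use the same loop. Under A3, the random matrix acting on the error is its mean $p_\ell F_\ell+p_gF_g$ plus unbiased multiplicative noise. There is no additive noise.

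We also consider a network with a second global loop $g'$. It has its own matrices in (1), its own probability $p_{g'}$, and a second gossip matrix $W'$ satisfying A1.

**Definition 2 (Rate)** *The rate on an instance $\mathcal I$ is*

$$\rho(\mathcal I)=\limsup_{t\to\infty}\ \sup_{\mathbf s_0\in\mathcal S,\ \|\mathbf s_0-\mathbf s^\star\|\le1}\big(\mathbb E\|\mathbf s_t-\mathbf s^\star\|^2\big)^{1/(2t)} .$$

*The algorithm converges on $\mathcal I$ if $\rho(\mathcal I)<1$. Its worst-case rate is $\rho^\star=\sup_{\mathcal I}\rho(\mathcal I)$.*

## 4. Convergence Analysis

**Periodic Sampling.** We first remove the agent structure. A *triple* of dimension $n$ consists of real symmetric $n\times n$ matrices $(H,W,R)$ with

$$\mu I\preceq H\preceq LI,\qquad R^2=R,\qquad WR=R,\qquad\|W-R\|\le\sigma .$$

Every instance gives a triple of dimension $Nd$.

**Lemma 1** ***(A)** Every triple of dimension $n$ is, up to isometry, the restriction of an instance to an invariant subspace. The instance has $d=n$, $N\le2^n$ and nonnegative gossip weights.*

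***(B)** Given a triple, a vector $\mathbf u\in(\mathbb C^n)^r$ and an integer $D$, there is a triple on a real subspace of dimension at most $2r3^{D+1}$ whose complexification contains the registers of $\mathbf u$. Every noncommutative polynomial of degree at most $D$, with $r\times r$ coefficients, maps $\mathbf u$ to the same vector under both triples.*

**Theorem 1** *Consider a controller, a periodic schedule of period $T$, and all instances satisfying A1–A3.*

***(A)** The rate $\rho^\star$ is an algebraic number that can be computed exactly. In particular, convergence on every instance is decidable.*

***(B)** The rate $\rho^\star$ is attained on an instance with nonnegative weights, $d\le n_0$ and $N\le2^{n_0}$, where $n_0=2r3^{T+2}$.*

***(C)** For every $\rho>\rho^\star$ there is a constant $C$, independent of the instance, such that $\|\mathbf s_t-\mathbf s^\star\|\le C\rho^t\|\mathbf s_0-\mathbf s^\star\|$ for all $t$ and all $\mathbf s_0\in\mathcal S$.*

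The proofs are in Appendix B. They rely on the fact that instability is witnessed by one eigenvector, which involves only finitely many products of $H$, $W$ and $R$.

**Random Sampling.** Mean-square behavior is governed by $\mathbb E[F\otimes F]$. Its eigenvectors live in a tensor product, and the reduction in Lemma 1(B) no longer applies. We will let the two tensor factors act as the two players of a game.

Table 1 lists three settings. Convergence will be proved on all instances of a setting, and divergence on a restricted *witness*.

| Setting | Instances | Linear oracles | Witness |
|---|---|---|---|
| I | A1–A3 | $H,W$ | $N=2$, $W=R$ |
| II | A1–A3, $\sigma>0$ | $H,W$ | $d=1$ |
| III | A1–A2, two global loops, $\sigma>0$ | $W,W'$ | $d=1$, any objective satisfying A2 |

*Table 1: The three settings. The witnesses in Settings II and III may have negative weights.*

**Lemma 2** *In each setting, one can compute from $\mathsf M$ a list of $2^B$ rational noncommutative polynomials in the two linear oracles. A uniformly random member $\Gamma$ of the list satisfies $\mathbb E\Gamma=0$, and the following hold.*

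***(A)** If $\mathsf M$ does not halt, then $\|\mathbb E[\Gamma\otimes\Gamma]\|\le\theta:=0.9995$ on every instance.*

***(B)** If $\mathsf M$ halts, there are a witness and a nonzero subspace $\mathcal K\subset\mathbb R^{Nd}$ such that every $\Gamma$ preserves $\mathcal K$ and $\mathcal K^\perp$, and acts on $\mathcal K$ as $1.01$ times an orthogonal map.*

Our main result follows by running these polynomials inside an optimization algorithm.

**Theorem 2** *Fix a setting of Table 1, the parameters $\mu,L,\sigma$, and the sampling probabilities. From a Turing machine $\mathsf M$ one can compute a controller $\mathcal A_{\mathsf M}$ and a rational $\rho_{\mathsf M}<1$ with the following behavior under random sampling. The constant $C$ does not depend on the instance.*

***(A)** If $\mathsf M$ does not halt, then on every instance and for every $\mathbf s_0\in\mathcal S$,*

$$\mathbb E\|\mathbf s_t-\mathbf s^\star\|^2\le C\sqrt{Nd}\;\rho_{\mathsf M}^{2t}\,\|\mathbf s_0-\mathbf s^\star\|^2. \tag{2}$$

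***(B)** If $\mathsf M$ halts, there is a witness on which $\|\hat{\mathbf x}_t-\mathbf x^\star\|$ grows exponentially almost surely, from almost every initial guess $\mathbf x^0$. The initialization is $\mathbf s_0=e\otimes\mathbf x^0$ for a fixed $e\in J$ with $c^Te=1$.*

***(C)** In both cases, $\|\mathbb E\mathbf s_t-\mathbf s^\star\|\le C\rho_{\mathsf M}^t\|\mathbf s_0-\mathbf s^\star\|$ on every instance and for every $\mathbf s_0\in\mathcal S$.*

*Consequently, no program distinguishes the behavior in (A) from the behavior in (B).*

The proofs are in Appendix C. We make three comments.

1) The two cases differ for almost-sure convergence, convergence in probability and mean-square convergence alike. The gap $1-\rho_{\mathsf M}$ depends on $\mathsf M$, but it is computable and may be given to the program.

2) For quadratic objectives, $\mathbb E\mathbf s_t$ is the trajectory of the deterministic system with averaged controllers. By (C), that system always converges. A recipe that checks the deterministic system and then bounds the noise can be sufficient, but no computable refinement of it is also necessary.

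3) Setting I needs only two agents and exact averaging, and allows $L/\mu$ arbitrarily close to $1$. Setting II shows that scalar objectives suffice when the network may be large.

## 5. Applications

We now apply Theorem 2 to analysis frameworks. The proofs are in Appendix D.

### 5.1. Certificates and Experiments

A *verifier* is a program that takes a controller and a finite certificate, and either accepts or does not. It is *sound* if it accepts only controllers that converge on every instance. Examples include valid Lyapunov or IQC tests of any order, and proof checkers for any sound formal theory.

**Corollary 1** *Consider random sampling in any setting of Table 1.*

***(A)** No program computes $\rho^\star$ to a prescribed accuracy.*

***(B)** From any sound verifier one can compute a controller that satisfies (2) on every instance, but is not accepted with any certificate.*

***(C)** In Setting I, consider controllers with $\rho(\mathcal I)>1$ on some witness. The smallest dimension of such a witness is not bounded by any computable function of the controller.*

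By (C), no computable rule can say how large the test problems must be before the absence of divergence is conclusive.

### 5.2. Dimension-Free Guarantees

A guarantee is *dimension-free* if it has the form (2) without the factor $\sqrt{Nd}$, for some rate below $1$. That factor only adds $O(\log(Nd))$ to the logarithm in the iteration count, yet it cannot be removed.

**Corollary 2** *Under A1–A3 and random sampling, there is a sound verifier that accepts, with a suitable certificate, exactly the controllers that have a dimension-free guarantee. Moreover, some controller satisfies (2) on every instance and has no dimension-free guarantee.*

Table 2 summarizes the results for quadratic objectives.

| | Periodic sampling | Random sampling |
|---|---|---|
| Convergence on all instances | decidable | undecidable |
| Worst-case rate | computable algebraic number | uncomputable |
| Size of a counterexample | explicitly bounded | no computable bound |
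| Convergence on all instances implies a dimension-free guarantee | yes | no |

*Table 2: Generic analysis under A1–A3.*

## 6. Conclusion

For linear controllers and quadratic objectives, periodic multi-rate algorithms admit an exact generic analysis, and randomly sampled ones do not. The obstruction is the tensor square in the second-moment dynamics. We leave open whether the best dimension-free rate is computable under random sampling. We also leave open whether undecidability holds for general smooth strongly convex objectives with a single gossip matrix.

## A. Related Works

**Automated analysis.** IQC tests were developed for first-order methods by Lessard et al. (2016), for stochastic methods by Hu et al. (2017), and for distributed methods by Sundararajan et al. (2020). Properties P1 and P2 are modeled on the fixed-point and invariant conditions of the last paper. Miller et al. (2026) treat analysis and synthesis in the presence of network dynamics. These works give sufficient conditions. Colla & Hendrickx (2023) bound finite-horizon performance, and Tian et al. (2026) study exact rates of particular gradient tracking methods. Theorem 1 is exact for all periodic linear controllers, but only for quadratic objectives.

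**Undecidability in control.** Blondel & Tsitsiklis (2000) showed that boundedness of all products of two matrices is undecidable. The associated growth rate, the joint spectral radius, can nevertheless be approximated to any accuracy (Berger & Wang, 1992). Tsitsiklis & Blondel (1997) showed that the almost-sure growth rate of a random matrix product cannot be approximated. The mean-square rate of such a product is computable. In our problem every single instance is likewise easy, and the hardness comes from the worst case over all sizes.

**Tools.** The source of hardness is Fact 1. The compression in Lemma 1(B) is a standard device for noncommutative polynomials (Helton & McCullough, 2004), and Fritz et al. (2014) relate computability of operator norms to finite-dimensional approximation. The vanishing products in (4) below are familiar from synchronous games (Paulsen et al., 2016). Applying bounded polynomials to blocks of a contraction is in the spirit of Gilyén et al. (2019). To our knowledge, the reduction from games to mean-square convergence is new.

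## B. Proofs for Periodic Sampling

### B.1. Proof of Lemma 1

**(A)** Write $W=R+\sum_{l=1}^k\lambda_lE_l$, where the $E_l$ are the spectral projections of $W$ on $\ker R$. Then $|\lambda_l|\le\sigma$ and $k\le n$. Index the agents by $i\in\{\pm1\}^k$, and set

$$U_i=R+\sum_li_lE_l,\qquad H_i=U_iHU_i,\qquad W_0=\bigotimes_{l=1}^k\frac12\begin{bmatrix}1+\lambda_l&1-\lambda_l\\1-\lambda_l&1+\lambda_l\end{bmatrix}.$$

Each $U_i$ is symmetric and orthogonal, so $\mu I\preceq H_i\preceq LI$. The matrix $W_0$ is nonnegative, symmetric and stochastic. Its eigenvalue on the function $i\mapsto\prod_{l\in S}i_l$ is $\prod_{l\in S}\lambda_l$, so A1 holds.

Consider the isometry $v\mapsto2^{-k/2}(U_iv)_i$. It intertwines $H$ with $\mathrm{diag}(H_i)$ because $H_iU_i=U_iH$. Since $U_iv=Rv+\sum_li_lE_lv$, it also intertwines $W$ with $W_0$, and $R$ with averaging over the agents.

**(B)** Apply all words of length at most $D$ in $H,W,R$ to the real and imaginary parts of the registers of $\mathbf u$. Let $\mathcal V_0$ be the span of the results, and let $\mathcal V=\mathcal V_0+R\mathcal V_0$. Then $\dim\mathcal V\le2r3^{D+1}$, and $\mathcal V$ is invariant under $R$.

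The compressions of $H,W,R$ to $\mathcal V$ therefore form a triple. When a word of length at most $D$ is applied to a register of $\mathbf u$, every intermediate vector lies in the complexification of $\mathcal V$. Compression thus does not change the result. ∎

### B.2. Proof of Theorem 1

Let $\Pi_J$ be the orthogonal projection onto $J$. The orthogonal projection onto $\mathcal S$ is $\Pi=I-(I-\Pi_J)\otimes R$. For the word $\omega_1\cdots\omega_T$, put

$$Q=F_{\omega_T}\cdots F_{\omega_1}\Pi .$$

This is a rational polynomial of degree at most $T+1$ in $(H,W,R)$. By P2, $\rho(\mathcal I)^T$ is the spectral radius of $Q$ on the instance $\mathcal I$.

Let $q_0$ be the maximum spectral radius of $Q$ over triples of dimension at most $n_0$. The maximum exists by compactness. Applying Lemma 1(B) to an eigenvector shows that every eigenvalue of $Q$ on any instance is also an eigenvalue on such a triple. Lemma 1(A) gives an instance whose spectral radius is at least $q_0$. Hence $(\rho^\star)^T=q_0$, which proves (B).

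The number $q_0$ is defined by a first-order formula over the reals with rational coefficients. By quantifier elimination (Tarski, 1951), it is algebraic and exactly computable. This proves (A).

For (C), put $q=\rho^T>q_0$. By compactness, there is $\delta>0$ such that $\|(zI-Q)\mathbf u\|\ge\delta\|\mathbf u\|$ for all $|z|=q$ and all triples of dimension at most $n_0$. Lemma 1(B) extends this inequality to every instance. Cauchy's formula then gives

$$\|Q^k\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|z|=q}z^k(zI-Q)^{-1}dz\Big\|\le\frac{q^{k+1}}{\delta}.$$

The steps within a period change the norm by a factor bounded independently of the instance. ∎

## C. Algorithm Design: the Construction for Theorem 2

The controller has two parts. A *base algorithm* always converges. A *correction term*, added to its iterate, is repeatedly multiplied by independent copies of $\Gamma$. We first build $\Gamma$.

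### C.1. Measurements from Two Operators

**Lemma 3** *Given distinct rationals $z_1,\dots,z_m\in[-1,1]$, one can compute rational polynomials $p_1,\dots,p_m$ such that $p_a\ge0$ and $\sum_ap_a\le1$ on $[-1,1]$, and $p_a(z_b)=\delta_{ab}$.*

*Proof.* For each $a$ there is a rational polynomial $u_a$ with $|u_a|\le1$ on $[-1,1]$, $u_a(z_a)=1/2$, and $u_a(z_b)=-1/2$ for $b\ne a$. To obtain it, uniformly approximate a continuous function that has these values and is bounded by $1/2$. Then correct the small errors at the nodes by Lagrange interpolation. The conditions on $u_a$ are decidable, so it can be found by enumeration.

The polynomial $g_a=(1+3u_a-4u_a^3)/2$ takes values in $[0,1]$ and satisfies $g_a(z_b)=\delta_{ab}$. Set $p_a=g_a\prod_{b<a}(1-g_b)$. Then $\sum_ap_a=1-\prod_b(1-g_b)\le1$. ∎

**Lemma 4** *Given $k,m$ and a rational $\alpha\in(0,1]$, one can compute rational noncommutative polynomials $K^j_a(X,Y)$, for $j\in[k]$ and $a\in[m]$, with the following properties.*

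*(i) For all real symmetric contractions $X,Y$, the matrices $K^j_a$ are symmetric positive semidefinite and $\sum_aK^j_a\preceq I$.*

*(ii) For any projective measurements $(P^j_a)_a$, $j\in[k]$, on $\mathbb R^n$, there are symmetric contractions $X_0,Y_0$, with $X_0$ diagonal, and an $n$-dimensional subspace on which each $K^j_a(\alpha X_0,\alpha Y_0)$ restricts to $P^j_a$.*

*Proof.* Put $\beta=\alpha/(k+1)$. Use Lemma 3 to obtain $q_0,\dots,q_k$ for the nodes $\alpha j/k$, and $p_1,\dots,p_m$ for the nodes $\beta^3a/m$. Define

$$E_j=q_j(X),\qquad Z_j=E_0YE_jYE_jYE_0,\qquad K^j_a=p_a(Z_j).$$

If $X$ and $Y$ are symmetric contractions, so is $Z_j$. This gives (i).

For (ii), let $\xi_0,\dots,\xi_k$ be the standard basis of $\mathbb R^{k+1}$, and let $O_j=\sum_a(a/m)P^j_a$. Set

$$X_0=\sum_{j=0}^k\frac jk\,\xi_j\xi_j^T\otimes I,\qquad Y_0=\frac1{k+1}\sum_{j=1}^k\Big[(\xi_0\xi_j^T+\xi_j\xi_0^T)\otimes I+\xi_j\xi_j^T\otimes O_j\Big].$$

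Then $\|Y_0\|\le(\sqrt k+1)/(k+1)\le1$. At $(\alpha X_0,\alpha Y_0)$ we have $E_j=\xi_j\xi_j^T\otimes I$, and hence $Z_j=\beta^3\xi_0\xi_0^T\otimes O_j$. So $K^j_a$ restricts to $P^j_a$ on $\xi_0\otimes\mathbb R^n$. ∎

### C.2. Proof of Lemma 2

**The two operators.** We choose polynomials $X,Y$ in the linear oracles with two properties. First, they are symmetric contractions on every instance. Second, for any $X_0,Y_0$ as in Lemma 4(ii), some witness has an invariant subspace on which $(X,Y)$ restricts to $(\alpha X_0,\alpha Y_0)$.

Write

$$\bar H=\frac{2H-(L+\mu)I}{L-\mu},\qquad\Delta=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Under A1–A3 we have $\|\bar H\|\le1$ and $\|W\|\le1$, which gives the first property for each choice below.

- **Setting I.** Take $X=\bar H$ and $Y=S\bar HS$, where $S=2W^2-I$, and take $\alpha=1$. The witness has $N=2$, $W=R$ and $\bar H=\mathrm{diag}(X_0,Y_0)$. Then $S$ swaps the two agents, so $Y=\mathrm{diag}(Y_0,X_0)$. The subspace consists of the vectors supported on agent 1.
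- **Setting II.** Take $X=\bar H$, $Y=W$ and $\alpha=\sigma$. The witness has $d=1$, the diagonal matrix $\bar H=I_2\otimes\sigma X_0$, and $W=R+\sigma\Delta\otimes Y_0$. The subspace is $\{[v;-v]\}$.
- **Setting III.** Take $X=W$, $Y=W'$ and $\alpha=\sigma$. The witness has $d=1$, $W=R+\sigma\Delta\otimes X_0$ and $W'=R+\sigma\Delta\otimes Y_0$. The subspace is again $\{[v;-v]\}$.

**The random polynomial.** Take the game of Fact 1, and label the questions of the two players by disjoint subsets of $[k]$. Replace $\pi$ by a distribution with dyadic probabilities, supported inside the support of $\pi$ and within total variation distance $1/10$ of it. If $\mathsf M$ does not halt, every strategy now has value at most $3/5$.

Draw $(j,j')\sim\pi$ and independent uniform signs $\varepsilon_a,\varepsilon'_b$ for $a,b\in[m]$. Define

$$\Gamma=1.01\sum_{(a,b)\in\mathrm{Win}(j,j')}\varepsilon_a\varepsilon'_b\,K^j_a(X,Y)\,K^{j'}_b(X,Y). \tag{3}$$

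This uses a fixed number $B$ of fair bits, and $\mathbb E\Gamma=0$.

**Proof of (A).** Abbreviate $K_a=K^j_a$ and $L_b=K^{j'}_b$. Below, $\mathbb E$ averages over $(j,j')$. The products $\varepsilon_a\varepsilon'_b$ are orthonormal random variables, so the second-moment operator of $\Gamma$ is $1.01^2\,\Phi$, where

$$\Phi=\mathbb E\sum_{\mathrm{Win}}K_aL_b\otimes K_aL_b .$$

Let $\phi,\psi$ be real unit vectors. Each term of $\langle\phi,\Phi\psi\rangle$ equals

$$\big\langle(K_a^{1/2}\otimes L_b^{1/2}K_a)\phi,\ (K_a^{1/2}L_b\otimes L_b^{1/2})\psi\big\rangle .$$

By Lemma 4(i),

$$\sum_{a,b}\|(K_a^{1/2}\otimes L_b^{1/2}K_a)\phi\|^2\le\sum_a\langle\phi,(K_a\otimes K_a^2)\phi\rangle\le1 .$$

The Cauchy–Schwarz inequality therefore gives $|\langle\phi,\Phi\psi\rangle|\le\sqrt G$, where

$$G=\mathbb E\sum_{\mathrm{Win}}\|(K_a^{1/2}L_b\otimes L_b^{1/2})\psi\|^2 .$$

We bound $G$ in two ways, using

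$$\delta=\mathbb E\sum_b\|((I-L_b)\otimes L_b^{1/2})\psi\|^2 .$$

First, $\sum_aK_a\preceq I$ and $L_b^2+(I-L_b)^2\preceq I$ give

$$G+\delta\le\mathbb E\sum_b\langle\psi,(I\otimes L_b)\psi\rangle\le1 .$$

Second, write $L_b=I-(I-L_b)$ in the first tensor factor of $G$. The triangle inequality and $\sum_aK_a\preceq I$ give

$$\sqrt G\le\Big(\mathbb E\sum_{\mathrm{Win}}\langle\psi,(K_a\otimes L_b)\psi\rangle\Big)^{1/2}+\sqrt\delta\le\sqrt{3/5}+\sqrt\delta .$$

For the last step, add $I-\sum_aK^j_a$ to $K^j_1$ for every question $j$. This produces a strategy whose value is at least the expression in parentheses.

If $G>24/25$, the first bound gives $\delta<1/25$. The second then gives $\sqrt G<0.975$, a contradiction. Hence

$$\|\mathbb E[\Gamma\otimes\Gamma]\|\le1.01^2\sqrt{24/25}<0.9995 .$$

**Proof of (B).** Take the value-1 strategy of Fact 1. Let $\mathcal V\subset\mathbb C^n$ be the smallest subspace with $\psi\in\mathcal V\otimes\mathbb C^n$. The identity $(P^j_a\otimes I)\psi=(I\otimes P^j_a)\psi$ shows that $\mathcal V$ is invariant under every $P^j_a$.

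Let $(j,j')$ be in the support of $\pi$, and let $(a,b)\notin\mathrm{Win}(j,j')$. The projection $P^j_a\otimes P^{j'}_b$ has zero expectation in $\psi$, so

$$0=(P^j_a\otimes P^{j'}_b)\psi=(P^j_aP^{j'}_b\otimes I)\psi .$$

After restricting to $\mathcal V$, we obtain projective measurements with

$$P^j_aP^{j'}_b=0\quad\text{for all such }(j,j',a,b). \tag{4}$$

Regarding $\mathcal V$ as a real space makes them real.

Lemma 4(ii) and the choice of $X,Y$ now give a witness and a subspace $\mathcal K$ on which $K^j_a=P^j_a$. The $K^j_a$ are symmetric, so they also preserve $\mathcal K^\perp$. By (4), the sum in (3) can be extended to all pairs $(a,b)$ on $\mathcal K$. Thus

$$\Gamma|_{\mathcal K}=1.01\Big(\sum_a\varepsilon_aP^j_a\Big)\Big(\sum_b\varepsilon'_bP^{j'}_b\Big),$$

and both factors are orthogonal. ∎

### C.3. The Base Algorithm

We use a randomly sampled primal-dual method, similar to the dynamics of Wang & Elia (2011). It has registers $\mathbf x,\mathbf h$ with $R\mathbf h=0$, and the steps

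$$\ell:\ \mathbf x^+=\mathbf x-\frac\eta{p_\ell}(\nabla f(\mathbf x)-\mathbf h),\qquad g:\ \mathbf h^+=\mathbf h-\frac\eta{p_g}(I-W)\mathbf x .$$

It is idle when $g'$ is sampled. Its fixed point is $(\mathbf x^\star,\mathbf g^\star)$.

**Lemma 5** *Under A1–A2, one can compute rationals $\eta>0$ and $\rho_0<1$ such that the error $\tilde{\mathbf w}=(\mathbf x-\mathbf x^\star,\mathbf h-\mathbf g^\star)$ satisfies $\mathbb E\|\tilde{\mathbf w}_t\|^2\le\frac8{1-\sigma}\rho_0^{2t}\|\tilde{\mathbf w}_0\|^2$ on every instance.*

*Proof.* Write $\tilde{\mathbf w}=(\tilde{\mathbf x},\tilde{\mathbf h})$ and $\tilde{\mathbf g}=\nabla f(\mathbf x)-\mathbf g^\star$. Let $\epsilon=\mu/(4+L^2)$, so that $\epsilon\le1/4$ and $\epsilon\le\mu$. Define

$$V(\tilde{\mathbf w})=\|\tilde{\mathbf x}\|^2+\langle\tilde{\mathbf h},(I-W)^\dagger\tilde{\mathbf h}\rangle-2\epsilon\langle\tilde{\mathbf x},\tilde{\mathbf h}\rangle .$$

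When $R\tilde{\mathbf h}=0$, we have $\frac14\|\tilde{\mathbf w}\|^2\le V\le\frac2{1-\sigma}\|\tilde{\mathbf w}\|^2$.

The increment $\zeta$ of one step has conditional mean $\eta\,(\tilde{\mathbf h}-\tilde{\mathbf g},\,-(I-W)\tilde{\mathbf x})$. The term of $\mathbb E V(\tilde{\mathbf w}+\zeta)$ that is linear in $\zeta$ is therefore $\eta$ times

$$-2\langle\tilde{\mathbf x},\tilde{\mathbf g}\rangle+2\epsilon\langle\tilde{\mathbf g},\tilde{\mathbf h}\rangle-2\epsilon\|\tilde{\mathbf h}\|^2+2\epsilon\langle\tilde{\mathbf x},(I-W)\tilde{\mathbf x}\rangle .$$

By A1–A2, this is at most $-(2\mu-\epsilon(L^2+4))\|\tilde{\mathbf x}\|^2-\epsilon\|\tilde{\mathbf h}\|^2\le-\epsilon\|\tilde{\mathbf w}\|^2$.

The quadratic term satisfies

$$\mathbb EV(\zeta)\le\eta^2\Lambda\|\tilde{\mathbf w}\|^2,\qquad\Lambda=\frac2{1-\sigma}\Big(\frac{L^2+1}{p_\ell}+\frac4{p_g}\Big).$$

With $\eta=\epsilon/(2\Lambda)$, we get $\mathbb EV^+\le(1-\eta\epsilon(1-\sigma)/4)V$. Iterating proves the claim. ∎

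### C.4. The Correction Term

We now implement repeated multiplication by $\Gamma$ in the form (1). Let $D\ge1$ bound the degrees of the polynomials in Lemma 2. Call the two linear oracles $O_1,O_2$, and their loops $\omega_1,\omega_2$. In Settings I and II, the local loop supplies $H\mathbf u=\nabla f(\mathbf u)-\nabla f(0)$, using a zero row of $C_\ell$ for the second query.

A *bank* is a collection of registers $\mathbf u_\nu$, one for each word $\nu$ of length at most $D$ in $O_1,O_2$. The register of the empty word is $\mathbf u_\emptyset$. A finite automaton, driven by the sampled loops, moves a bank through three stages.

1. **Evaluate.** There are states $1,\dots,2D$. State $n$ waits for $\omega_l$, where $l=1$ if $n$ is odd and $l=2$ if $n$ is even. If another loop is sampled, nothing changes. If $\omega_l$ is sampled, the automaton sets $\mathbf u_{O_l\nu}^+=O_l\mathbf u_\nu$ for all $|\nu|<D$ and advances. By induction on word length, a complete pass ends with $\mathbf u_\nu=\nu(O_1,O_2)\mathbf u_\emptyset$ for every $\nu$.
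2. **Draw.** The automaton collects $B$ fair bits by the method of von Neumann (1951), leaving the bank unchanged. It reads steps in pairs. A pair with exactly one local step yields a bit, namely the position of that step. Other pairs are discarded. The bits collected so far are part of the automaton's state.
3. **Multiply.** The step that yields the last bit selects a polynomial $\Gamma$ from the list. In that step, the automaton replaces $\mathbf u_\emptyset$ by the linear combination of the $\mathbf u_\nu$ given by the coefficients of $\Gamma$. It clears the other registers and returns to state 1. We call this a *completion*.

To make the system linear, give each automaton state its own bank. At every step, transform each bank as prescribed for its state and the sampled loop, and move it to the successor state. Banks that arrive at the same state are added. The resulting update has rational coefficients and uses only the oracle of the sampled loop, so it has the form (1). The zero state is fixed.

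The controller $\mathcal A_{\mathsf M}$ runs these registers alongside the base algorithm. Its iterate is $\mathbf x$ plus the sum of the registers $\mathbf u_\emptyset$ over all banks. Properties P1 and P2 hold, with all banks zero in $\mathbf s^\star$ and with $\mathcal S=\{R\mathbf h=0\}$. The initialization vector $e$ selects $\mathbf u_\emptyset$ in state 1.

### C.5. Proof of Theorem 2

Below, $C$ denotes constants that do not depend on the instance. Lemma 5 handles the base registers. By linearity, and because the number of automaton states is fixed, it suffices to follow one bank that starts in an arbitrary state. Denote it by $\mathbf b_t$.

**The number of completions.** Let $n(t)$ count the completions up to time $t$. Let $\varpi$ be the smallest sampling probability, and let $T_0=2D+2B$. From any state, a completion occurs within $T_0$ steps with probability at least $\varpi^{T_0}$. Hence

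$$\mathbb E\,\theta^{n(t)}\le\big(1-(1-\theta)\varpi^{T_0}\big)^{\lfloor t/T_0\rfloor}\le C\rho_{\mathsf M}^{2t} \tag{5}$$

for a computable rational $\rho_{\mathsf M}\in[\rho_0,1)$.

**The bank between completions.** Let $\mathbf v_k$ be the value of $\mathbf u_\emptyset$ after the $k$-th completion. The oracles have norm at most $\max\{1,L\}$. Therefore $\|\mathbf v_1\|\le C\|\mathbf b_0\|$, and $\|\mathbf b_t\|\le C\|\mathbf b_0\|$ when $n(t)=0$. When $n(t)=k\ge1$, we have $\|\mathbf b_t\|\le C\|\mathbf v_k\|$. Moreover,

$$\mathbf v_{k+1}=\Gamma_k\mathbf v_k\qquad(k\ge1),$$

where $\Gamma_k$ is the polynomial drawn between completions $k$ and $k+1$.

Swapping the two steps of a pair that yields a bit preserves probability. It flips that bit, and changes neither the other bits nor any completion time. So the $\Gamma_k$ are independent copies of $\Gamma$, jointly independent of $\mathbf v_1$ and of all completion times.

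**Proof of (A).** Let $\iota=\mathrm{vec}(I_{Nd})$, which has norm $\sqrt{Nd}$. For a fixed vector $\mathbf v$, Lemma 2(A) gives

$$\mathbb E\|\Gamma_k\cdots\Gamma_1\mathbf v\|^2=\big\langle\iota,\ \mathbb E[\Gamma\otimes\Gamma]^k(\mathbf v\otimes\mathbf v)\big\rangle\le\sqrt{Nd}\,\theta^k\|\mathbf v\|^2 .$$

Conditioning on $\mathbf v_1$ and the completion times, we obtain

$$\mathbb E\|\mathbf b_t\|^2\le C\sqrt{Nd}\;\mathbb E[\theta^{n(t)}]\,\|\mathbf b_0\|^2 .$$

Together with (5) and Lemma 5, this proves (2).

**Proof of (B).** Take the witness and subspace of Lemma 2(B), and let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. For almost every $\mathbf x^0$ we have $P_{\mathcal K}\mathbf x^0\ne0$. The bank starts in state 1, so every completion multiplies $\mathbf u_\emptyset$ by a member of the list. At time $t$, therefore,

$$\|P_{\mathcal K}\mathbf u_\emptyset\|=1.01^{\,n(t)}\,\|P_{\mathcal K}\mathbf x^0\| .$$

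The times between completions are independent and identically distributed with finite mean. Thus $n(t)/t$ converges almost surely to a positive constant. By Lemma 5, $\sum_t\|\mathbf x_t-\mathbf x^\star\|^2$ has finite expectation, so $\mathbf x_t\to\mathbf x^\star$ almost surely. Hence $\hat{\mathbf x}_t=\mathbf x_t+\mathbf u_\emptyset$ diverges exponentially almost surely. In particular, the witness has $\rho(\mathcal I)>1$.

**Proof of (C).** On the event $n(t)\ge2$, the bank and its contribution to the state are linear in $\Gamma_1$. The swapping argument shows that $\Gamma_1$ is independent of this event and of the coefficients of this linear map. Since $\mathbb E\Gamma_1=0$, the event contributes nothing to the mean.

On the complementary event, $\|\mathbf b_t\|\le C\|\mathbf b_0\|$. That event has probability at most $\theta^{-1}\mathbb E\,\theta^{n(t)}$. Now (5), Lemma 5 and Jensen's inequality give (C).

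Finally, a program that distinguished (A) from (B) would decide the halting problem. ∎

## D. Proofs for Section 5

### D.1. Proof of Corollary 1

**(A)** The worst-case rate of $\mathcal A_{\mathsf M}$ is at most $\rho_{\mathsf M}$ if $\mathsf M$ does not halt, and exceeds $1$ if it does. An approximation within $(1-\rho_{\mathsf M})/3$ would decide halting.

**(B)** By Kleene's recursion theorem, one can construct a machine $\mathsf M$ that computes its own controller $\mathcal A_{\mathsf M}$. It then runs the verifier on all certificates in parallel, and halts when one is accepted. If $\mathsf M$ halted, the verifier would accept a controller that diverges on some instance, contradicting soundness. So $\mathsf M$ does not halt. No certificate is accepted, and Theorem 2(A) gives (2).

**(C)** On a fixed instance, $\rho(\mathcal I)^2$ is the spectral radius of $p_\ell F_\ell\otimes F_\ell+p_gF_g\otimes F_g$ on $\mathcal S\otimes\mathcal S$ (Costa et al., 2005). For fixed $d$, the existence of a witness with $\rho(\mathcal I)>1$ is therefore decidable by quantifier elimination. A computable bound on $d$ would decide whether $\mathsf M$ halts. ∎

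### D.2. Proof of Corollary 2

A dimension-free guarantee holds if and only if there is an integer $k$ such that, on every instance,

$$\mathbb E\|F_{\omega_k}\cdots F_{\omega_1}\Pi\mathbf u\|^2\le\tfrac12\|\mathbf u\|^2\qquad\text{for all }\mathbf u. \tag{6}$$

Necessity follows by taking $k$ large. Sufficiency follows by applying (6) to successive blocks of $k$ steps, using independence and the invariance of $\mathcal S$.

By the two parts of Lemma 1, (6) holds on every instance if and only if it holds on every triple of dimension at most $2r3^{k+2}$. The latter statement is decidable by quantifier elimination. Taking $k$ as the certificate gives the required verifier.

Applying Corollary 1(B) to this verifier yields a controller that satisfies (2) and has no dimension-free guarantee. ∎
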